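\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{titlesec}
\titleformat{\section}{\large\bfseries}{\thesection}{1em}{}
\titleformat{\subsection}{\normalsize\bfseries}{\thesubsection}{1em}{}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PL}{P_{\mathrm L}}
\newcommand{\PU}{P_{\mathrm U}}
\newcommand{\ts}{\theta^\star}
\newcommand{\tD}{\widehat\theta^{\mathrm{DiPPI}}}
\newcommand{\SD}{\Sigma_\mu^{\mathrm{DiPPI}}}
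\newcommand{\SDhat}{\widehat\Sigma^{\mathrm{DiPPI}}}

\title{Without Uniform Laws: A Short Proof for Distribution-Informed Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution-informed prediction-powered inference (DiPPI) uses predictive distributions on unlabeled data to sharpen inference on the solution of an estimating equation. Its main guarantee, due to Zhang, Zhang and He, is a central limit theorem for a cross-fitted, matrix-calibrated estimator. We give a short, self-contained proof of this theorem and of the accompanying results on optimal corrections and confidence intervals. Every root computed by the procedure is handled by one contraction argument, whose first iterate is the required linear expansion. The proof needs no uniform law of large numbers, no preliminary consistency or rate argument for a root, and no inversion of a random Jacobian. It also removes the original second-moment condition on the derivative of the score and allows the labeled fraction to tend to zero.
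\end{abstract}

\section{Introduction}
\label{sec:intro}

When responses are expensive and covariates are cheap, a pretrained model can supply predictions for the units that go unlabeled. Prediction-powered inference \citep[PPI;][]{ppi} turns such predictions into valid inference by measuring their error on the labeled units. \citet{dippi} recently extended this idea to models that return a whole predictive distribution. Their method, DiPPI, learns a predictor of the score from that distribution, rescales it by an estimated matrix, and averages the roots of three corrected estimating equations.

The main theorem of \citet{dippi}, their Theorem~2, says that this average is asymptotically normal whenever the learned predictor has a nondegenerate mean-square limit, correct or not. The proof builds on their Theorem~1, which treats a fixed predictor. It establishes a uniform law for the Jacobian through finite nets, constructs a root, bounds its rate, expands the equation, and inverts an averaged Jacobian. Most of these steps are then repeated for the folds, and four empirical moments are analyzed to control the estimated matrix.

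Mean estimation suggests that less is needed. There, a fold estimator is the mean response in the fold plus an estimated slope times a difference of two averages of the same predictor. That difference has order $n^{-1/2}$, so the slope only has to be consistent. A general estimating equation has the same structure once its root is replaced by one fixed-point iteration started at the true parameter. The contraction inequality that produces the root also bounds the error of this replacement.

In this paper, we turn that observation into a complete proof. One lemma gives existence, uniqueness and the linear expansion for the fixed-predictor estimator, the pilot estimators and the fold estimators. Its contraction constant is bounded by averages of fixed integrable functions, so the ordinary law of large numbers suffices. Consistency of the calibration matrix follows from the triangle inequality for the sample standard deviation. Beyond elementary calculus and probability, we use only Banach's fixed-point theorem, the law of large numbers and the central limit theorem for i.i.d.\ vectors.

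We recover Theorems~1, 2 and~4 and Corollary~3 of \citet{dippi} in full and keep their numbering. Our hypotheses are weaker in three ways: the derivative of the score needs an integrable envelope rather than a square-integrable one, the ratio of labeled to unlabeled sample sizes may tend to zero, and the fold proportions need not converge.

\subsection{Related Work}
\label{sec:related}

The estimator and its limiting covariances are due to \citet{dippi}. They adapt the three-fold construction of RePPI \citep{reppi}, whose theory is formulated for convex losses. The optimal correction goes back to \citet{robins1994} and matrix calibration to \citet{chenchen2000}. Limit theorems for related estimators \citep{ppiplus,crossppi} follow the empirical-process argument of \citet[Theorem~5.23]{vdv}.

Each device in our proof is known; the contribution is the shorter route through them and the weaker hypotheses it allows. Inverse-function and contraction arguments for estimating equations appear in \citet{foutz}, \citet{yuanjennrich} and \citet{jacod}, and we iterate the same map as \citet{dippi}. Nearest to our Lemma~\ref{lem:root} is \citet[Theorems~2.1 and~2.2]{kuchibhotla}, who reads a linear expansion off the first Newton iterate. \citet[Section~13.3]{cui} also points out that a contraction yields the root and its expansion together. Averaging a local oscillation is the device of \citet[Lemma~4.3]{neweymcfadden}. The conditional second-moment bound is standard in cross-fitting \citep{dml,kennedy} and is also used by \citet{dippi}. The bound on a sample maximum in Lemma~\ref{lem:plugin} is familiar from empirical likelihood \citep{owen}.

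\section{The DiPPI Estimator and Its Limit Theory}
\label{sec:framework}

Each unit has covariates $X$, a response $Y$, and a predictive distribution $Q$ returned by a fixed model. No relation between $Q$ and the law of $Y$ is assumed. Given a score $U_\theta(X,Y)\in\R^d$, the target $\ts\in\Theta\subseteq\R^d$ solves $\E\{U_{\ts}(X,Y)\}=0$. The data are $n$ i.i.d.\ copies of $(X,Y,Q)$ and, independently, $N$ i.i.d.\ copies of $(X,Q)$.

We write $\PL$ and $\PU$ for averages over the labeled and unlabeled samples. For a set $S$ of observations, $P_S$ is the average and $\widehat\Cov_S$ the empirical covariance over $S$, with divisor $|S|$. Norms are Euclidean or operator norms, $\nabla$ is the Jacobian in $\theta$, and $\B_\delta=\{\theta:\|\theta-\ts\|\le\delta\}$. Throughout, $n\to\infty$ and $n/N\to r\in[0,\infty)$. We abbreviate
\[
U^\star=U_{\ts}(X,Y),\qquad c_n=\frac{N}{n+N},\qquad c=\lim c_n=\frac1{1+r}.
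\]

\subsection{Estimation with a fixed correction}

For a fixed predictor $h_\theta(X,Q)\in\R^d$ of the score, equation~(1) of \citet{dippi} can be rearranged as
\begin{equation}
\Psi(\theta;h):=\PL U_\theta+c_n(\PU-\PL)h_\theta=0.
\label{eq:ee}
\end{equation}
The next two conditions are theirs.

\begin{assumption}
\label{assump:score}
For some $\rho>0$ with $\B_\rho\subset\operatorname{int}(\Theta)$, the map $\theta\mapsto U_\theta(X,Y)$ is $C^1$ on $\B_\rho$. Both $\|U^\star\|^2$ and $G=\sup_{\theta\in\B_\rho}\|\nabla U_\theta(X,Y)\|$ are integrable, and $H=\E\{\nabla U_{\ts}(X,Y)\}$ is invertible.
\end{assumption}

\begin{assumption}
\label{assump:h}
The map $\theta\mapsto h_\theta(X,Q)$ is $C^1$ on $\B_\rho$, and both $\|h_{\ts}(X,Q)\|^2$ and $\sup_{\theta\in\B_\rho}\|\nabla h_\theta(X,Q)\|$ are integrable.
\end{assumption}

\begin{theorem}
\label{thm:fixed}
Under Assumptions~\ref{assump:score} and~\ref{assump:h}, there is $a\in(0,\rho)$ for which the following holds. With probability tending to one, \eqref{eq:ee} has exactly one solution $\widehat\theta_h$ in $\B_a$, and it is an interior point. Furthermore, $\sqrt n(\widehat\theta_h-\ts)\xrightarrow{d}N(0,\Sigma_h)$ with
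\begin{equation}
\Sigma_h=H^{-1}\left[\frac1{1+r}\Cov(U^\star-h_{\ts})+\frac r{1+r}\Cov(U^\star)\right]H^{-\top}.
\label{eq:Sigma-h}
\end{equation}
If $h^\star$ satisfies Assumption~\ref{assump:h} and $h^\star_{\ts}=\E(U^\star\mid X,Q)$, then
\begin{equation}
\Sigma_h\succeq\Sigma_{h^\star}=H^{-1}\left[\Cov(U^\star)-\frac1{1+r}\Cov\{\E(U^\star\mid X,Q)\}\right]H^{-\top}.
\label{eq:oracle}
\end{equation}
\end{theorem}

\subsection{Cross-fitting and calibration}

In practice the predictor is learned from $X$ and a finite-dimensional summary $\Phi(Q)$. Algorithm~1 restates the procedure. Fold indices are read modulo three, and $P_k=P_{\D_k}$.

\begin{center}
\begin{minipage}{0.96\linewidth}
\hrule\vspace{0.4em}
\textbf{Algorithm 1: DiPPI \citep{dippi}}
\vspace{0.4em}\hrule\vspace{0.5em}

\textbf{Step 1:} Independently of the data, partition the labeled units into folds $\D_1,\D_2,\D_3$ of sizes $n_1,n_2,n_3$. Carry out Steps 2--5 for $k=1,2,3$.

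\textbf{Step 2:} Let the pilot $\widehat\theta_0^k$ be the local root of $P_{k+1}U_\theta=0$.

\textbf{Step 3:} Regress $U_{\widehat\theta_0^k}$ on $(X,\Phi(Q))$ within $\D_{k+2}$, by any method, to get $\widehat\mu^k(X,Q)$.

\textbf{Step 4:} Set $\widehat M^k=\widehat\Cov_{\D_k}(U_{\widehat\theta_0^k},\widehat\mu^k)\,\widehat\Cov_{\D_k}(\widehat\mu^k)^{-1}$.

\textbf{Step 5:} Let $\widehat\theta^k$ be the local root of $P_kU_\theta+b^k=0$, where
\[
b^k=c_n\widehat M^k(\PU-P_k)\widehat\mu^k.
\]

\textbf{Step 6:} Output $\tD=\sum_{k=1}^3\omega_k\widehat\theta^k$, where $\omega_k=n_k/n$.
\vspace{0.4em}\hrule
\end{minipage}
\end{center}

\begin{remark}
As in the original analysis, a local root is the unique root in $\B_a$; here $a$ is the radius given by Lemma~\ref{lem:root} for $h=0$. We prove that these roots and the inverse in Step~4 exist with probability tending to one. When one does not exist, any convention may be used, such as a fixed default value or a generalized inverse. By uniqueness, every consistent choice of roots agrees with ours with probability tending to one.
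\end{remark}

\subsection{Main theorem and inference}

Let $\mathcal T_k$ be the $\sigma$-field generated by the split, the two folds other than $\D_k$, and any independent randomization used to fit $\widehat\mu^k$.

\begin{assumption}
\label{assump:folds}
$\liminf_{n\to\infty}n_k/n>0$ for $k=1,2,3$.
\end{assumption}

The corresponding assumption of \citet{dippi} also requires that $n_k/n$ converge and that $\E(G^2)<\infty$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{assump:score} and~\ref{assump:folds} hold. Let $\mu=\mu(X,Q)$ be square integrable with $\Cov(\mu)\succ0$, and suppose that, for a fresh draw of $(X,Q)$,
\[
\eta_k:=\E\{\|\widehat\mu^k(X,Q)-\mu(X,Q)\|^2\mid\mathcal T_k\}=o_p(1),\qquad k=1,2,3.
\]
Then $\tD$ is consistent and $\sqrt n(\tD-\ts)\xrightarrow{d}N(0,\SD)$ with
\begin{equation}
\SD=H^{-1}\left[\Cov(U^\star)-\frac1{1+r}\Cov(U^\star,\mu)\Cov(\mu)^{-1}\Cov(\mu,U^\star)\right]H^{-\top}.
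\label{eq:Sigma-mu}
\end{equation}
\end{theorem}

The proof shows that $\tD$ lies within $o_p(n^{-1/2})$ of the estimator in Theorem~\ref{thm:fixed} for the predictor $h_\theta\equiv g$, where
\begin{equation}
g=M\mu,\qquad M=\Cov(U^\star,\mu)\Cov(\mu)^{-1}.
\label{eq:g}
\end{equation}

\begin{corollary}
\label{cor:safe}
In the setting of Theorem~\ref{thm:main}, the labeled-only covariance $\Sigma^{\mathrm C}=H^{-1}\Cov(U^\star)H^{-\top}$ satisfies
\[
\Sigma^{\mathrm C}-\SD=\frac1{1+r}H^{-1}\Cov(g)H^{-\top}\succeq0.
\]
If $\mu=\E\{U^\star\mid X,\Phi(Q)\}$, then $g=\mu$, and $\SD$ is the smallest $\Sigma_h$ among predictors that depend only on $(X,\Phi(Q))$ and satisfy Assumption~\ref{assump:h}.
\end{corollary}

With $\widehat g^k=\widehat M^k\widehat\mu^k$, the covariance estimator of \citet{dippi} is
\begin{equation}
\SDhat=\widehat H^{-1}\left[\sum_{k=1}^3\omega_k\widehat\Cov_{\D_k}\bigl(U_{\tD}-c_n\widehat g^k\bigr)
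+\frac nN\widehat\Cov_{\mathrm U}\Bigl(c_n\sum_{k=1}^3\omega_k\widehat g^k\Bigr)\right]\widehat H^{-\top}.
\label{eq:sandwich}
\end{equation}

\begin{theorem}
\label{thm:variance}
In the setting of Theorem~\ref{thm:main}, let $\widehat H\xrightarrow{p}H$. Then $\SDhat\xrightarrow{p}\SD$. Whenever $t\in\R^d$ has $t^\top\SD t>0$,
\[
\frac{\sqrt n\,t^\top(\tD-\ts)}{(t^\top\SDhat t)^{1/2}}\xrightarrow{d}N(0,1),
\]
so $t^\top\tD\pm z_{1-\alpha/2}(t^\top\SDhat t/n)^{1/2}$ covers $t^\top\ts$ with probability tending to $1-\alpha$.
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}.

\section{Comparison with Existing Arguments}
\label{sec:comparison}

The only earlier proof of Theorem~\ref{thm:main} known to us is that of \citet{dippi}. We retain its fixed-point map and its conditioning on the training folds. Table~\ref{tab:comparison} lists the steps that are removed or replaced.

\begin{table}[ht!]
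\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.17\linewidth}>{\raggedright\arraybackslash}p{0.41\linewidth}>{\raggedright\arraybackslash}p{0.32\linewidth}}
\toprule
Task & \citet{dippi} & This paper\\
\midrule
Jacobian & Uniform law by finite nets, and continuity of the mean Jacobian & Ordinary law of large numbers, \eqref{eq:jacobian}\\[0.4em]
Expansion & Rate bound, Taylor expansion, and convergence and inversion of an averaged Jacobian & Contraction inequality, \eqref{eq:one-step}\\[0.4em]
Fold roots & Contraction, rate and expansion repeated & The same lemma, with a shift\\[0.4em]
Calibration & Four empirical moments, using $\E(G^2)<\infty$ and independence of the pilot & Two pathwise inequalities, using $\E(G)<\infty$\\[0.4em]
Limit law & Second central limit and covariance calculation & Theorem~\ref{thm:fixed} with $h_\theta\equiv g$\\
\bottomrule
\end{tabular}
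\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\end{table}

One could instead shorten the original proof by quoting general theorems, but that moves the work elsewhere. Theorem~5.21 of \citet{vdv} rests on a Donsker theorem, presupposes a consistent root, and requires a square-integrable Lipschitz envelope. Deterministic root theorems such as those of \citet{kuchibhotla} leave the Jacobian bound and the nuisance estimates to be verified. The following example shows that the moment we remove is a real restriction.

\textbf{Example: Least squares with a heavy-tailed covariate.}
Let $X$ have a $t$ distribution with three degrees of freedom, and let $Z$ and $\xi$ be standard normal, all independent. Set
\[
Y=X\ts+Z+\xi,\qquad Q=N(Z,1),\qquad U_\theta=X(Y-X\theta).
\]
Here $G=X^2$, $H=-3$ and $\Cov(U^\star)=6$. Assumption~\ref{assump:score} holds, but $\E(G^2)=\infty$, so the original theorem does not apply. In Step~3 take $\widehat\mu^k=\widehat\gamma^kXZ$, where $\widehat\gamma^k$ is the least-squares slope of $Y-X\widehat\theta_0^k$ on $Z$, the mean of $Q$. Then $\widehat\gamma^k\xrightarrow{p}1$, and Theorem~\ref{thm:main} applies with $\mu=XZ$. The asymptotic variance is $(2-c)/3$, compared with $2/3$ for the labeled sample alone.

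\section{Discussion}
\label{sec:discussion}

The learned quantities in DiPPI enter each fold equation only through a shift that does not depend on $\theta$. Such a shift leaves the contraction constant unchanged, however it depends on the data. The main theorem therefore reduces to approximating that shift, which takes one variance bound and the consistency of one sample covariance matrix. Like the original results, ours are asymptotic, keep the dimension fixed, and require the learned predictor to have a nondegenerate limit.

\clearpage
\appendix
\begin{center}
{\LARGE\bfseries Appendix}
\end{center}

\section{Proofs}
\label{app:proofs}

Below, ``w.h.p.''\ means with probability tending to one. For a random $A_n\ge0$, we write $R_n=o_p(A_n)$ if, for each $\varepsilon>0$, $\|R_n\|\le\varepsilon A_n$ w.h.p.

\subsection{Proof of Theorem~\ref{thm:fixed}}

The first lemma covers every equation solved in the paper. Its shift $b$ may depend on all of the data.

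\begin{lemma}
\label{lem:root}
Under Assumptions~\ref{assump:score} and~\ref{assump:h}, there is $a\in(0,\rho)$ with the following property. Let $S$ be the labeled sample or a fold, with $|S|\to\infty$, let $b=o_p(1)$ be a random vector, and put
\[
F(\theta)=P_SU_\theta+c_n(\PU-P_S)h_\theta+b.
\]
Then w.h.p.\ $F$ has exactly one zero $\widehat\theta$ in $\B_a$, this zero is an interior point, and
\begin{equation}
\widehat\theta-\ts=-H^{-1}F(\ts)+o_p(\|F(\ts)\|).
\label{eq:expansion}
\end{equation}
\end{lemma}

\begin{proof}
For $0<\delta\le\rho$, let
\[
u_\delta=\sup_{\theta\in\B_\delta}\|\nabla U_\theta-\nabla U_{\ts}\|,\qquad
v_\delta=\sup_{\theta\in\B_\delta}\|\nabla h_\theta-\nabla h_{\ts}\|.
\]
By continuity and dominated convergence, $m(\delta):=\|H^{-1}\|\,\E(u_\delta+2v_\delta)\to0$ as $\delta\downarrow0$. Fix $a\in(0,\rho)$ with $m(a)<1/2$.

The zeros of $F$ are the fixed points of $T(\theta)=\theta-H^{-1}F(\theta)$. The law of large numbers gives $F(\ts)\xrightarrow{p}0$, $\nabla F(\ts)\xrightarrow{p}H$ and, for each fixed $\delta$,
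\begin{equation}
\sup_{\B_\delta}\|\nabla T\|
\le\|H^{-1}\|\bigl\{\|\nabla F(\ts)-H\|+P_S(u_\delta+v_\delta)+\PU v_\delta\bigr\}
\xrightarrow{p}m(\delta).
\label{eq:jacobian}
\end{equation}
Given $\varepsilon\in(0,1/2]$, take $\delta\in(0,a]$ with $m(\delta)<\varepsilon$. Then w.h.p.\ $T$ is $\varepsilon$-Lipschitz on $\B_\delta$ and moves $\ts$ by less than $\delta/2$, so it maps $\B_\delta$ into the interior of $\B_\delta$. By Banach's theorem it has a unique fixed point $\widehat\theta$ in $\B_\delta$, and
\begin{equation}
\|\widehat\theta-T(\ts)\|\le\varepsilon\|\widehat\theta-\ts\|
\le\tfrac12\|\widehat\theta-T(\ts)\|+\varepsilon\|H^{-1}F(\ts)\|.
\label{eq:one-step}
\end{equation}
The choice $(\varepsilon,\delta)=(1/2,a)$ proves the claims about $\B_a$. By uniqueness, every other choice yields the same point w.h.p. Hence, for each $\varepsilon$, $\|\widehat\theta-T(\ts)\|\le2\varepsilon\|H^{-1}F(\ts)\|$ w.h.p., which is \eqref{eq:expansion}.
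\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $f=h_{\ts}-\E h_{\ts}$. Since $c_n^2n/N=c_n(1-c_n)$,
\[
\sqrt n\,\Psi(\ts;h)=\sqrt n\,\PL(U^\star-c_nf)+\sqrt{c_n(1-c_n)}\,\sqrt N\,\PU f.
\]
The two terms are independent and centered. By the central limit theorem and $c_n\to c$, their sum converges to a centered normal vector with covariance
\begin{equation}
\Cov(U^\star-cf)+c(1-c)\Cov(f)=c\,\Cov(U^\star-f)+(1-c)\Cov(U^\star),
\label{eq:cov-identity}
\end{equation}
the equality following by expanding both sides. Lemma~\ref{lem:root}, applied to the labeled sample with $b=0$, now gives the root, the expansion
\begin{equation}
\widehat\theta_h-\ts=-H^{-1}\Psi(\ts;h)+o_p(n^{-1/2}),
\label{eq:fixed-expansion}
\end{equation}
and the limit law \eqref{eq:Sigma-h}.

The residual $U^\star-h^\star_{\ts}$ is uncorrelated with every square-integrable function of $(X,Q)$. Therefore
\[
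\Cov(U^\star-h_{\ts})=\Cov(U^\star-h^\star_{\ts})+\Cov(h^\star_{\ts}-h_{\ts}).
\]
This gives the inequality in \eqref{eq:oracle}, and its special case $h=0$ gives the equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The second lemma lets us insert estimates into a sample covariance. It needs no independence between the estimates and the sample, and is proved in Appendix~\ref{app:plugin}.

\begin{lemma}
\label{lem:plugin}
Let Assumptions~\ref{assump:score} and~\ref{assump:folds} hold.
\begin{enumerate}
\item[(i)] If $\widetilde\theta-\ts=O_p(n^{-1/2})$, then $P_k\|U_{\widetilde\theta}-U^\star\|^2=o_p(1)$ for each $k$.
\item[(ii)] Let $S$ be a fold or the unlabeled sample, and let $V$ be a fixed square-integrable vector function of one observation. If $P_S\|\widehat V-V\|^2=o_p(1)$, then $\widehat\Cov_S(\widehat V)\xrightarrow{p}\Cov(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
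Fix $k$, and write $\Delta_k=\PU-P_k$ and $e=\widehat\mu^k-\mu$. We treat the learned predictor, the calibration matrix and the root in turn.

\emph{The predictor.} For a fixed square-integrable $f(X,Q)$, the averages $\PU f$ and $P_kf$ are independent with a common mean. Hence
\[
\E\bigl\{P_k\|f\|^2+\PU\|f\|^2+n\|\Delta_kf\|^2\bigr\}
\le\Bigl(2+\frac nN+\frac n{n_k}\Bigr)\E\|f\|^2\le C\,\E\|f\|^2
\]
for a constant $C$. In particular, $\Delta_k\mu=O_p(n^{-1/2})$. Given $\mathcal T_k$, the function $e$ is fixed, and the joint law of $\D_k$ and the unlabeled sample is unchanged. By conditional Markov's inequality, the quantity in braces with $f=e$ exceeds $\varepsilon>0$ with probability at most $\E\min(1,C\eta_k/\varepsilon)$, which tends to zero. Thus
\begin{equation}
P_k\|e\|^2+\PU\|e\|^2+n\|\Delta_ke\|^2=o_p(1).
\label{eq:learner}
\end{equation}

\emph{The matrix.} The average of $U^\star$ over any fold is $O_p(n^{-1/2})$, by Chebyshev's inequality. Lemma~\ref{lem:root} with $h=0$ and $b=0$ therefore gives $\widehat\theta_0^k-\ts=O_p(n^{-1/2})$. By Lemma~\ref{lem:plugin}(i) and \eqref{eq:learner}, Lemma~\ref{lem:plugin}(ii) applies on $\D_k$ to the stacked vectors $\widehat V=(U_{\widehat\theta_0^k},\widehat\mu^k)$ and $V=(U^\star,\mu)$. Since $\Cov(\mu)\succ0$, the inverse in Step~4 exists w.h.p.\ and $\widehat M^k\xrightarrow{p}M$.

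\emph{The root.} With $g=M\mu$ as in \eqref{eq:g}, the preceding two steps give
\[
b^k-c_n\Delta_kg=c_n(\widehat M^k-M)\Delta_k\mu+c_n\widehat M^k\Delta_ke=o_p(n^{-1/2}).
\]
In particular $b^k=O_p(n^{-1/2})$, and Lemma~\ref{lem:root} with $h=0$ and $b=b^k$ yields
\[
\widehat\theta^k-\ts=-H^{-1}\{P_kU^\star+c_n(\PU-P_k)g\}+o_p(n^{-1/2}).
\]
Because $\sum_k\omega_kP_k=\PL$ and $\sum_k\omega_k=1$, averaging over the folds gives
\[
\tD-\ts=-H^{-1}\Psi(\ts;g)+o_p(n^{-1/2}).
\]
This is the expansion \eqref{eq:fixed-expansion} for $h_\theta\equiv g$, which satisfies Assumption~\ref{assump:h}. By Theorem~\ref{thm:fixed}, $\sqrt n(\tD-\ts)\xrightarrow{d}N(0,\Sigma_g)$, and consistency follows. Finally, the definition of $M$ gives
\begin{equation}
\Cov(U^\star,g)=\Cov(g)=\Cov(U^\star,\mu)\Cov(\mu)^{-1}\Cov(\mu,U^\star).
\label{eq:projection}
\end{equation}
So $\Cov(U^\star-g)=\Cov(U^\star)-\Cov(g)$, and \eqref{eq:Sigma-h} becomes \eqref{eq:Sigma-mu}.
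\end{proof}

\subsection{Proof of Lemma~\ref{lem:plugin}}
\label{app:plugin}

\begin{proof}
(i) Let $G_1,\dots,G_n$ be the values of $G$ in the labeled sample. For each $\varepsilon>0$,
\[
\Pr\Bigl(\max_{i\le n}G_i>\varepsilon n\Bigr)\le n\Pr(G>\varepsilon n)\le\varepsilon^{-1}\E\{G\,\mathbf 1(G>\varepsilon n)\}\to0.
\]
Since $\widetilde\theta\in\B_\rho$ w.h.p., the mean value inequality gives, w.h.p.,
\[
P_k\|U_{\widetilde\theta}-U^\star\|^2
\le n\|\widetilde\theta-\ts\|^2\cdot\frac{\max_{i\le n}G_i}{n}\cdot P_kG
=O_p(1)\,o_p(1)\,O_p(1).
\]

(ii) The standard deviation $s(f)$ of a scalar function over $S$ is a seminorm, and $s(f)^2\le P_Sf^2$. Thus, for every fixed vector $t$,
\[
|s(t^\top\widehat V)-s(t^\top V)|^2\le\|t\|^2P_S\|\widehat V-V\|^2=o_p(1).
\]
By the law of large numbers, $s(t^\top V)^2\xrightarrow{p}t^\top\Cov(V)t$. Hence $t^\top\widehat\Cov_S(\widehat V)t=s(t^\top\widehat V)^2$ has the same limit, and polarization gives convergence of each matrix entry.
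\end{proof}

\subsection{Proof of Corollary~\ref{cor:safe}}

\begin{proof}
The formula for $\Sigma^{\mathrm C}-\SD$ follows from \eqref{eq:Sigma-mu} and \eqref{eq:projection}. If $\mu=\E\{U^\star\mid X,\Phi(Q)\}$, then $\Cov(U^\star,\mu)=\Cov(\mu)$, so $g=\mu$. Minimality is then \eqref{eq:oracle} with $\Phi(Q)$ in place of $Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}}

\begin{proof}
By \eqref{eq:learner} and $\widehat M^k\xrightarrow{p}M$, the function
\[
c_n\widehat g^k-cg=c_n\widehat M^k(\widehat\mu^k-\mu)+(c_n\widehat M^k-cM)\mu
\]
has mean square $o_p(1)$ over $\D_k$ and over the unlabeled sample. Over the latter, so does its $\omega$-weighted average in $k$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:plugin}(i), $U_{\tD}-U^\star$ has mean square $o_p(1)$ over each fold. Lemma~\ref{lem:plugin}(ii) now shows that the bracket in \eqref{eq:sandwich} converges in probability to
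\[
\Cov(U^\star-cg)+rc^2\Cov(g).
\]
Since $rc^2=c(1-c)$, this is \eqref{eq:cov-identity} with $f=g-\E g$. Therefore $\SDhat\xrightarrow{p}\Sigma_g=\SD$. The studentized limit and the coverage follow from Theorem~\ref{thm:main} and Slutsky's theorem.
\end{proof}

\end{document}
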